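# A Cluster-Fitting Framework for Consensus Clustering under the Variation of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The *variation of information* (VI) is the standard information-theoretic distance between clusterings. A clustering that minimizes the average VI to posterior samples is a standard point estimate in Bayesian cluster analysis. This estimate is computed by heuristics. To our knowledge, the only known approximation guarantee is the factor 2 that the best input achieves in every metric space.

In this paper, we break this barrier. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(12/7+\varepsilon)$-approximation, with no restriction on the number of inputs or clusters. We also prove that the problem has no polynomial-time approximation scheme unless P = NP, even with five distinct inputs. The algorithm builds on the three-input dichotomy that Chakraborty, Chatterjee, Das and Nguyen [AAMAS'26] used for the pair-counting distance. We measure the overlap of errors by conditional mutual information, and we fit clusters by submodular minimization.

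## 1 Introduction

Clustering a dataset rarely produces a single answer. Ensemble methods return many partitions, and Bayesian mixture models return thousands of posterior samples. *Consensus clustering* summarizes such a collection by one partition of minimum average distance to its members.

Approximation algorithms for this task have concentrated on the pair-counting distance, also known as Binder's loss. That version is APX-hard [4], and its approximation factor has fallen from $4/3$ [1] to $1.21+\varepsilon$ [11]. Statisticians often prefer the variation of information, introduced by Meilă [17]. Wade and Ghahramani [23] observed that Binder's loss tends to overestimate the number of clusters, and proposed minimizing the expected VI instead. Their *minVI partition* is now a standard posterior summary [3].

Much less is known about computing it. Existing methods use greedy or randomized search, sometimes on a surrogate objective, with no approximation guarantee [12, 20, 23]. Friel and Rastelli [13] note that the effect of the surrogate is unclear, and describe the choice of loss and computational strategy as open. Another practice is to return the best input [19]. Since VI is a metric, this is a 2-approximation. The factor is asymptotically tight: let the $i$-th of $n$ inputs separate point $i$ from all the others, and compare with the one-cluster partition.

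Can a polynomial-time algorithm beat the factor 2, and can it approach the optimum? We settle both questions. The first answer is yes, and the second is no unless P = NP.

### 1.1 Our Contribution

**Approximation Algorithm.** The input consists of $m$ clusterings of $n$ points. We show the following.

- For every $\varepsilon>0$, a deterministic algorithm computes a $(12/7+\varepsilon)$-approximate VI consensus clustering in time $n^{O_\varepsilon(1)}\operatorname{poly}(m)$.

The guarantee is purely multiplicative, so it remains meaningful when the inputs nearly agree. The exponent of $n$ grows very quickly with $1/\varepsilon$, and we make no claim of practical efficiency.

**Hardness of Approximation.** Some constant loss is unavoidable.

- There is a constant $\varepsilon_0>0$ such that $(1+\varepsilon_0)$-approximation is NP-hard, even for a constant number of inputs of which only five are distinct.

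**Framework Overview.** Chakraborty, Chatterjee, Das and Nguyen [9], adapting [10], compare the errors that the inputs make relative to an optimum. If the errors overlap substantially, some input is a good solution. Otherwise, a clustering fitted to the majority vote of three inputs is good.

VI does not decompose over pairs of points, so it has neither error sets nor a majority vote. Write the cost of a near-optimal clustering $\mathcal Z$ as $a+b$, where $a$ and $b$ are the averages of $H(\mathcal Z\mid\mathcal C_i)$ and $H(\mathcal C_i\mid\mathcal Z)$ over the inputs $\mathcal C_i$. We measure the overlap within a triple by $r$, the average of $I(\mathcal C_i,\mathcal C_j;\mathcal C_k\mid\mathcal Z)$. The dichotomy then takes the following form.

1. Some input, or the common refinement of two inputs, costs at most $\frac43(a+2b-r)$.
2. Cluster fitting finds a solution of cost roughly at most $2a+b+r$.

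Averaging with weights $3/7$ and $4/7$ cancels $r$ and gives $\frac{12}7(a+b)$.

Most of the work lies in the second bound. A cluster of bounded average cost can be approximately described by constantly many of its points. A costlier cluster need not admit such a description. We cover it fractionally, using short random walks that start in the intersection of two input clusters and pass through a third.

### 1.2 Other Related Works

Candidates built from a few inputs also beat the factor 2 for rank aggregation [8, 10]. Strehl and Ghosh [21] introduced a related objective that maximizes normalized mutual information. Up to an additive constant, our objective is a special case of the deterministic information bottleneck [22]. Bruno and Vaccaro proved NP-hardness for the stochastic bottleneck [6] and for common entropy [7], with additive gaps that vanish as the instance grows. Like [7], our reduction uses the link between conditional independence and rectangles.

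Several of our tools have classical sources. Our local moves are modeled on the expansion moves of Boykov, Veksler and Zabih [5]. The conditional resampling in Lemma 3.5 is the copy construction of Zhang and Yeung [24]. Lemma 3.4 is an estimate of the kind used in channel simulation [16], and Lemma 3.3 is from [15].

## 2 Preliminaries

Let $V$ be a set of $n$ points, and let $X$ be a uniformly random point. For a clustering (partition) $\mathcal Z$, let $\mathcal Z(v)$ be the cluster containing $v$. We identify $\mathcal Z$ with the random variable $\mathcal Z(X)$. The common refinement of $\mathcal A$ and $\mathcal B$ is $\mathcal A\wedge\mathcal B$.

Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence. We write
$$\eta(x)=x\log\tfrac1x,\qquad h(x)=\eta(x)+\eta(1-x),\qquad P(S)=\tfrac{|S|}n,\qquad \mathbf E[f;S]=\tfrac1n\sum_{v\in S}f(v).$$

**Definition 2.1 (VI Consensus Clustering).** Let $\mathrm{VI}(\mathcal A,\mathcal B)=H(\mathcal A\mid\mathcal B)+H(\mathcal B\mid\mathcal A)$. Given clusterings $\mathcal C_1,\dots,\mathcal C_m$ of $V$, find a clustering $\mathcal Z$ minimizing
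$$\mathrm{Obj}(\mathcal Z)=\frac1m\sum_{i=1}^m\mathrm{VI}(\mathcal C_i,\mathcal Z).$$

We denote the minimum by $\mathrm{OPT}$. It is zero only if all inputs coincide, so we assume it is positive. Define
$$c_{\mathcal Z}(v,i)=\log\frac{|\mathcal C_i(v)|}{|\mathcal C_i(v)\cap\mathcal Z(v)|}+\log\frac{|\mathcal Z(v)|}{|\mathcal C_i(v)\cap\mathcal Z(v)|},$$
and let $c_{\mathcal Z}(v)$ be its average over $i$. Both terms are nonnegative, and $\mathrm{Obj}(\mathcal Z)=\mathbf E[c_{\mathcal Z};V]$.

**Definition 2.2 (Cells and Prototypes).** A *cell* is a pair $y=(i,C)$ with $C\in\mathcal C_i$. We also treat it as the set $C$. A *prototype* is a probability distribution on cells. Let $K_v$ be the uniform distribution on the $m$ cells containing $v$. For a nonempty set or multiset $S$, let $K_S$ be the average of $K_v$ over $v\in S$. The *loss* of $v$ at a prototype $q$ is $\ell_q(v)=D(K_v\|q)$.

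Given $X$, draw $Y,Y_1,Y_2,Y_3$ independently from $K_X$. Conditioned on $Y=y$, the point $X$ is uniform on $y$. Let $p_S(y)=|S\cap y|/|y|$. For nonempty $S$, define
$$a_S=\mathbf E\Big[\log\tfrac1{p_S(Y)}\,\Big|\,X\in S\Big],\qquad b_S=I(X;Y\mid X\in S),\qquad r_S=I(Y_1,Y_2;Y_3\mid X\in S).$$
Equivalently, $b_S$ is the average over $i$ of $H(\mathcal C_i\mid X\in S)$. Data processing gives $0\le r_S\le b_S$. Expanding the definitions gives
$$P(S)\,a_S=\mathbf E\,\eta(p_S(Y)),\qquad \mathbf E[\ell_q;S]=P(S)\big(b_S+D(K_S\|q)\big).\tag{1}$$

Let $a(\mathcal Z)=\sum_{S\in\mathcal Z}P(S)a_S$, and define $b(\mathcal Z)$ and $r(\mathcal Z)$ likewise. For independent uniform indices $i,j,k$,
$$a(\mathcal Z)=\mathbf E\,H(\mathcal Z\mid\mathcal C_i),\qquad b(\mathcal Z)=\mathbf E\,H(\mathcal C_i\mid\mathcal Z),\qquad r(\mathcal Z)=\mathbf E\,I(\mathcal C_i,\mathcal C_j;\mathcal C_k\mid\mathcal Z).$$
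The mean of $c_{\mathcal Z}$ on a cluster $S\in\mathcal Z$ is $a_S+b_S$, so $\mathrm{Obj}(\mathcal Z)=a(\mathcal Z)+b(\mathcal Z)$.

## 3 VI Consensus Clustering: An Algorithmic Framework

**Theorem 1.** *For every $\varepsilon>0$, VI consensus clustering has a deterministic $(12/7+\varepsilon)$-approximation algorithm with running time $n^{O_\varepsilon(1)}\operatorname{poly}(m)$.*

We derive Theorem 1 from the following guarantee for cluster fitting.

**Theorem 2.** *Fix $0<\varepsilon\le1/6$. Algorithm 1 runs in time $n^{O_\varepsilon(1)}\operatorname{poly}(m)$ and returns a clustering $\mathcal F$ with the following property. There is a clustering $\mathcal Z$ with $\mathrm{Obj}(\mathcal Z)\le(1+8\varepsilon)\mathrm{OPT}$ and*
$$\mathrm{Obj}(\mathcal F)\le2a(\mathcal Z)+b(\mathcal Z)+r(\mathcal Z)+O\big(\varepsilon\log\tfrac1\varepsilon\big)\mathrm{OPT}.$$

**Description of the algorithm.** We use two lists of prototypes. The first list, $Q_0$, is fixed throughout. It depends on constants $\tau$ and $M$, which are chosen in Appendix A as functions of $\varepsilon$ alone. It contains:

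- for each $u\in V$, the prototype $K_{N(u)}$, where $N(u)$ is the set of points that lie in $\mathcal C_i(u)$ for at least $2\varepsilon m$ indices $i$;
- for each pair $A,A'$ of multisets of $M$ points, the prototype $(1-\tau)K_{A'}+\tau\sum_yK_A(y)K_y$.

The second list, $Q(B)$, depends on a set $B\subseteq V$. For each pair of cells $w=(y_1,y_2)$ with $y_1\cap y_2\cap B\ne\emptyset$, it contains
$$q_w=\sum_{y_3:\ y_3\cap B\neq\emptyset}K_{y_1\cap y_2\cap B}(y_3)\,K_{y_3\cap B}.$$

To *carve* a set $T$ out of a clustering is to remove its points from their clusters and make $T$ a new cluster. Given the current clustering $\mathcal F$ and a prototype $q$, we score this move by
$$G_q(T)=\mathbf E[\ell_q-c_{\mathcal F};T]+\mathbf E\,h(p_T(Y)).$$

> **Algorithm 1: ClusterFitting**
> 1. Let $\mathcal F$ be the best input, and fix $\gamma=\varepsilon\,\mathrm{Obj}(\mathcal F)/n$.
> 2. Set $B=\{v:c_{\mathcal F}(v)\ge\log2\}$.
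> 3. Minimize $G_q(T)$ over $q\in Q_0\cup Q(B)$ and $T\subseteq V$.
> 4. If the minimum is below $-\gamma$, carve $T$ out of $\mathcal F$ and go to Step 2. Otherwise return $\mathcal F$.

> **Algorithm 2: VI consensus clustering**
>
> Return the best clustering among the inputs $\mathcal C_i$, the refinements $\mathcal C_i\wedge\mathcal C_j$, and the output of Algorithm 1.

**Running time analysis.** We first show that every move makes progress.

**Lemma 3.1.** *If $\mathcal F'$ is obtained by carving $T$ out of $\mathcal F$, then $\mathrm{Obj}(\mathcal F')\le\mathrm{Obj}(\mathcal F)+G_q(T)$ for every prototype $q$.*

*Proof.* Let $\alpha(v)=\mathbf E[\log(1/p_{\mathcal F(v)}(Y))\mid X=v]$ and $\beta(v)=D(K_v\|K_{\mathcal F(v)})$, so that $c_{\mathcal F}=\alpha+\beta$.

To describe $\mathcal F'(X)$ given $Y$, first reveal whether $X\in T$, and then reveal $\mathcal F(X)$ if $X\notin T$. Since entropy is at most cross-entropy,
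$$a(\mathcal F')=H(\mathcal F'\mid Y)\le\mathbf E\,h(p_T(Y))+\mathbf E[\alpha;V\setminus T].$$
Next apply (1) to $T$ with prototype $q$, and to each nonempty $S\setminus T$, $S\in\mathcal F$, with prototype $K_S$. This gives $b(\mathcal F')\le\mathbf E[\ell_q;T]+\mathbf E[\beta;V\setminus T]$. Adding the two bounds proves the lemma. ∎

Hence there are at most $n/\varepsilon$ moves. Each iteration considers at most $n+n^{2M}+nm^2$ prototypes. For a fixed $q$, discard the points with $\ell_q(v)=\infty$. Then $G_q$ is a modular function plus a sum of concave functions of the counts $|T\cap y|$. It is therefore submodular and can be minimized in polynomial time [14].

Finite precision suffices. Membership in $B$ is an exact rational comparison. Since $h''\le-4$, rounding the values $h(k/|y|)$ to error at most $1/n^2$ preserves concavity. Since $\gamma\ge\varepsilon/\operatorname{poly}(n,m)$, using $O(\log(nm/\varepsilon))$ bits approximates $G_q$ within $\gamma/2$. This affects only the constants in the $O(\cdot)$ bounds, so we ignore it below.

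**Analyzing the approximation factor.** We begin with the side of the dichotomy in which the overlap is large.

**Lemma 3.2.** *For every clustering $\mathcal Z$, some $\mathcal C_i$ or $\mathcal C_i\wedge\mathcal C_j$ has objective value at most $\frac43\big(a(\mathcal Z)+2b(\mathcal Z)-r(\mathcal Z)\big)$.*

*Proof.* For independent uniform $i,j,k$, let $\Delta_1=\mathbf E\,H(\mathcal C_j\mid\mathcal C_i)$ and $\Delta_2=\mathbf E\,H(\mathcal C_k\mid\mathcal C_i,\mathcal C_j)$. The chain rule gives
$$\mathbf E\,\mathrm{Obj}(\mathcal C_i)=2\Delta_1,\qquad\mathbf E\,\mathrm{Obj}(\mathcal C_i\wedge\mathcal C_j)=\Delta_1+2\Delta_2.$$
Their average with weights $1/3$ and $2/3$ is $\frac43(\Delta_1+\Delta_2)=\frac43\mathbf E\,H(\mathcal C_i,\mathcal C_j\mid\mathcal C_k)$. Finally,
$$\begin{aligned}H(\mathcal C_i,\mathcal C_j\mid\mathcal C_k)&\le H(\mathcal Z\mid\mathcal C_k)+H(\mathcal C_i,\mathcal C_j\mid\mathcal C_k,\mathcal Z)\\&\le H(\mathcal Z\mid\mathcal C_k)+H(\mathcal C_i\mid\mathcal Z)+H(\mathcal C_j\mid\mathcal Z)-I(\mathcal C_i,\mathcal C_j;\mathcal C_k\mid\mathcal Z).\end{aligned}$$
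Taking expectations completes the proof. ∎

From now on, $\mathcal F$ and $B$ denote their final values in Algorithm 1. The initial clustering is a 2-approximation. Thus $\gamma n\le2\varepsilon\,\mathrm{OPT}$, and Markov's inequality gives $P(B)\le3\,\mathrm{OPT}$. The stopping rule says that
$$\mathbf E[c_{\mathcal F};T]\le\mathbf E[\ell_q;T]+\mathbf E\,h(p_T(Y))+\gamma\qquad\text{for all }T\subseteq V,\ q\in Q_0\cup Q(B).\tag{2}$$
The next two lemmas control the entropy term in (2), first for disjoint sets and then for nested sets.

**Lemma 3.3** ([15]). *Every probability vector $(p_j)$ satisfies $\sum_j\eta(1-p_j)\le\sum_j\eta(p_j)$.*

*Proof.* On $[0,1/2]$, the function $u(p)=\eta(p)-\eta(1-p)$ is concave and vanishes at both endpoints. It is therefore nonnegative and subadditive there. This proves the claim if all $p_j\le1/2$. If instead $p_1>1/2$, then $\sum_{j>1}u(p_j)\ge u(1-p_1)=-u(p_1)$. ∎

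**Lemma 3.4.** *Let $g\ge0$ be a finitely supported random variable with mean $\mu>0$, and let $C_\varepsilon=1+\log(1+1/\varepsilon)$. Then*
$$\int_0^\infty h(\Pr[g>\theta])\,d\theta\le(1+\varepsilon)\,\mathbf E\Big[g\log\frac g\mu\Big]+C_\varepsilon\mu.$$

*Proof.* By scaling, assume $\mu=1$. Then $f(\theta)=\Pr[g>\theta]$ is a probability density on $(0,\infty)$. So is $\pi(\theta)=\frac\varepsilon{1+\varepsilon}\min\{1,\theta^{-1-\varepsilon}\}$. Using $h(x)\le\eta(x)+x$ and $D(f\|\pi)\ge0$,
$$\int_0^\infty h(f)\le1+\int_0^\infty f\log\frac1\pi=C_\varepsilon+(1+\varepsilon)\int_1^\infty f(\theta)\log\theta\,d\theta.$$
The last integral equals $\mathbf E[(g\log g-g+1)\mathbf 1_{g\ge1}]$. Since $x\log x-x+1\ge0$ for all $x\ge0$, it is at most $\mathbf E[g\log g]$. ∎

The following lemma is where triples of inputs enter the fitting step. It applies to any subset of $B$, at an additive price of $C_\varepsilon$ per point.

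**Lemma 3.5.** *For every nonempty $S\subseteq B$,*
$$\mathbf E[c_{\mathcal F};S]\le P(S)\big(2a_S+b_S+r_S+\varepsilon(a_S+b_S)+C_\varepsilon\big)-\mathbf E\Big[p_S(Y)\log\frac1{p_B(Y)}\Big]+\gamma|S|.$$

*Proof.* Let $\Pr_S$ and $\Pr_B$ denote the laws conditioned on $X\in S$ and on $X\in B$. Extend $\Pr_S$ by a pair of cells $W$, drawn from the law of $(Y_1,Y_2)$ given $Y_3$, independently of everything else given $Y_3$. Then $(W,Y_3)$ has the law of $((Y_1,Y_2),Y_3)$, and
$$W\to Y_3\to X\to Y$$
is a Markov chain. Write $\mathbf E_S$ and $I_S$ for expectation and information in this experiment. The chain gives
$$I_S(X;Y\mid W)\le b_S,\qquad I_S(W;X\mid Y)\le I_S(W;X)\le I_S(W;Y_3)=r_S.\tag{3}$$

Let $g_w(v)=\Pr_S[W=w\mid X=v]$ for $v\in S$, and let $g_w(v)=0$ otherwise. Thus $\sum_wg_w=\mathbf 1_S$. Apply (2) to the set $T_{w,\theta}=\{v:g_w(v)>\theta\}$ and the prototype $q_w$. Integrate over $0<\theta<\max g_w$, and sum over $w$. Since $\sum_w\max g_w\le|S|$, we obtain
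$$\mathbf E[c_{\mathcal F};S]\le P(S)\,\mathbf E_S\,\ell_{q_W}(X)+\sum_w\int_0^\infty\mathbf E\,h(p_{T_{w,\theta}}(Y))\,d\theta+\gamma|S|.\tag{4}$$

*The loss term.* We have
$$\mathbf E_S\,\ell_{q_W}(X)=I_S(X;Y\mid W)+\mathbf E_S\,D\big(\Pr\nolimits_S[Y=\cdot\mid W]\,\big\|\,q_W\big).$$
Given $W=w$, the pair $(Y_3,Y)$ has law $\Pr_S(y_3\mid w)\Pr_S(y\mid y_3)$. By definition, $q_w$ is the $y$-marginal of $\Pr_B(y_3\mid w)\Pr_B(y\mid y_3)$, where conditioning on $w$ means $(Y_1,Y_2)=w$. By data processing, the expected divergence is at most
$$\mathbf E_S\log\frac{\Pr_S(Y_3\mid Y_1,Y_2)}{\Pr_B(Y_3\mid Y_1,Y_2)}+\mathbf E_S\log\frac{\Pr_S(Y\mid Y_3)}{\Pr_B(Y\mid Y_3)}.$$
Put $\lambda_j=\mathbf E_S\log\Pr_B[X\in S\mid Y_1,\dots,Y_j]\le0$. By Bayes' rule and exchangeability, the last display equals $(\lambda_3-\lambda_2)+(\lambda_2-\lambda_1)\le-\lambda_1$. Since $\Pr_B[X\in S\mid Y_1]=p_S(Y_1)/p_B(Y_1)$, (3) gives
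$$P(S)\,\mathbf E_S\,\ell_{q_W}(X)\le P(S)(b_S+a_S)-\mathbf E\Big[p_S(Y)\log\frac1{p_B(Y)}\Big].$$

*The entropy term.* The mean of $g_w$ on a cell $y$ is $p_S(y)\Pr_S[W=w\mid Y=y]$. Apply Lemma 3.4 to $g_w$ on each cell where this mean is positive. The other cells contribute zero. Averaging over $Y$ and summing over $w$ bounds the middle term of (4) by
$$P(S)\left((1+\varepsilon)\,\mathbf E_S\log\frac{\Pr_S(W\mid X)}{p_S(Y)\Pr_S(W\mid Y)}+C_\varepsilon\right).$$
The expectation equals $a_S+I_S(W;X\mid Y)$, which is at most $a_S+r_S$ by (3). Substituting both bounds into (4) and using $r_S\le b_S$ proves the lemma. ∎

The additive price is affordable only on a set of measure much smaller than $\mathrm{OPT}$. The next lemma shows that $Q_0$ handles all other points. Its proof is in Appendix A.

**Lemma 3.6.** *Let $\mathcal Z^*$ be an optimal clustering. Each $S\in\mathcal Z^*$ has a possibly empty subset $T_S$, called its core, such that*

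1. $\sum_SP(S\setminus T_S)\le\varepsilon\,\mathrm{OPT}$;
2. $\sum_SP(S)\,H(\mathbf 1_{T_S}(X)\mid Y,\,X\in S)\le7\varepsilon\,\mathrm{OPT}$;
3. $\sum_{S:\,T_S\ne\emptyset}P(T_S)\min_{q\in Q_0}D(K_{T_S}\|q)\le2\varepsilon\,\mathrm{OPT}$.

*Proof of Theorem 2.* The running time was established above. Let $R$ be the set of points outside all cores, and put $R_1=R\cap B$ and $R_0=R\setminus B$. By Lemma 3.6(1), $P(R)\le\varepsilon\,\mathrm{OPT}$.

Obtain $\mathcal Z$ by splitting each $S\in\mathcal Z^*$ into $T_S$, $S\cap R_1$ and $S\cap R_0$, dropping empty parts. Splitting does not increase $b$. By the chain rule and Lemma 3.6(2), it increases $a$ by at most $7\varepsilon\,\mathrm{OPT}+P(R)\log2$. Hence $\mathrm{Obj}(\mathcal Z)\le(1+8\varepsilon)\mathrm{OPT}$.

We bound the cost of $\mathcal F$ on the three kinds of parts, writing $p_S$ for $p_S(Y)$.

*Cores.* Apply (2) to each core with its best prototype in $Q_0$. The cores, $R_0$ and $R_1$ partition $V$, so Lemma 3.3 gives
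$$\sum_{\text{cores }T}h(p_T)\le2\sum_{\text{cores }T}\eta(p_T)+\eta(p_{R_0})+\eta(p_{R_1}).$$
Together with (1) and Lemma 3.6(3), this yields
$$\mathbf E[c_{\mathcal F};V\setminus R]\le\sum_{\text{cores }T}P(T)(2a_T+b_T)+\mathbf E\,\eta(p_{R_0})+\mathbf E\,\eta(p_{R_1})+4\varepsilon\,\mathrm{OPT}.\tag{5}$$

*Parts in $R_1$.* Summing Lemma 3.5 over these parts gives
$$\mathbf E[c_{\mathcal F};R_1]\le\sum_{S\in\mathcal Z,\,S\subseteq R_1}P(S)(2a_S+b_S+r_S)-\mathbf E\Big[p_{R_1}\log\frac1{p_B}\Big]+O\big(\varepsilon\log\tfrac1\varepsilon\big)\mathrm{OPT}.\tag{6}$$

*Parts in $R_0$.* By the definition of $B$,
$$\mathbf E[c_{\mathcal F};R_0]\le P(R)\log2\le\varepsilon\,\mathrm{OPT}.\tag{7}$$

It remains to absorb the two extra entropy terms in (5). Subadditivity of $\eta$ and (1) give
$$\mathbf E\,\eta(p_{R_0})\le\sum_{S\in\mathcal Z,\,S\subseteq R_0}P(S)a_S.$$
The other term nearly cancels against the negative term in (6), which is why the walks are confined to $B$. Indeed, $\log x\le\log(1/\varepsilon)+\varepsilon x$ implies
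$$\mathbf E\Big[p_{R_1}\log\frac{p_B}{p_{R_1}}\Big]\le P(R_1)\log\tfrac1\varepsilon+\varepsilon P(B)=O\big(\varepsilon\log\tfrac1\varepsilon\big)\mathrm{OPT}.$$
Adding (5), (6) and (7) proves the theorem. ∎

*Proof of Theorem 1.* Take $\mathcal Z$ from Theorem 2, write $a,b,r$ for its three quantities, and apply Lemma 3.2 to the same $\mathcal Z$. The output of Algorithm 2 has objective value at most
$$\frac37\cdot\frac43(a+2b-r)+\frac47(2a+b+r)+O\big(\varepsilon\log\tfrac1\varepsilon\big)\mathrm{OPT}.$$
The first two terms sum to $\frac{12}7(a+b)\le\frac{12}7(1+8\varepsilon)\mathrm{OPT}$. Running the algorithm with a sufficiently small accuracy parameter gives the stated factor. ∎

## 4 Hardness of VI Consensus Clustering

**Theorem 3.** *There is a constant $\varepsilon_0>0$ such that approximating VI consensus clustering within $1+\varepsilon_0$ is NP-hard. This holds for $m=804$ inputs, of which five are distinct, with all input clusters of size at most 13.*

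We reduce from maximum independent set in cubic graphs, which is NP-hard to approximate within some constant factor greater than 1 [2]. We use the identity
$$\mathrm{VI}(\mathcal Z,\mathcal A)+\mathrm{VI}(\mathcal Z,\mathcal B)=\mathrm{VI}(\mathcal A,\mathcal B)+2I(\mathcal A;\mathcal B\mid\mathcal Z)+2H(\mathcal Z\mid\mathcal A,\mathcal B),\tag{8}$$
which follows by expanding both sides into joint entropies.

**Description of the reduction.** Let $\Gamma$ be a cubic graph with $N$ vertices and edge set $E$. Our points are positions in a grid. A *rectangle* is a product of a set of rows and a set of columns.

Give each vertex $x$ two rows and two columns of its own, and let $D_x$ be their $2\times2$ product. Mark the two points on one diagonal of $D_x$. Assign to the three edges $e$ at $x$ distinct points $z_{x,e}\in D_x$, using both marked points. Call the fourth point of $D_x$ *free*.

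Give each edge $e$ one row and one column of its own, crossing at a point $z_e$. For each endpoint $x$ of $e$, let $D_{x,e}$ be the $2\times2$ rectangle with opposite corners $z_{x,e}$ and $z_e$. Mark its other two corners.

We call the sets $D_x$ and $D_{x,e}$ *squares*, and let $V$ be their union. Then $n=23N/2$, and the following facts hold.

- Each row and each column contains at most four points.
- The marked pairs are disjoint, and a rectangle containing a marked pair contains its square.
- No rectangle inside $V$ contains two squares. For squares at different vertices $x,x'$, a row of $x$ and a column of $x'$ cross outside $V$. For $D_{x,e}$ and another square at $x$, the row of $e$ crosses some column of the other square outside $V$.
- The intersection graph $\Gamma'$ of the squares is $\Gamma$ with every edge subdivided twice.

The inputs are 400 copies of the partition $\mathcal R$ into rows, 400 copies of the partition $\mathcal L$ into columns, two copies of the partition $\mathcal M$ into marked pairs and singletons, and two further partitions $\mathcal P$ and $\mathcal P'$.

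Both $\mathcal P$ and $\mathcal P'$ have a cluster for each vertex $x$, containing the points in a row or column of $x$. Each point $z_e$ joins one endpoint of $e$ in $\mathcal P$ and the other endpoint in $\mathcal P'$. Finally, in $\mathcal P$ only, each free point is split off as a singleton. Thus $\mathcal M$ refines both partitions. Every square is split $3:1$ by exactly one of them and is left whole by the other.

*Proof of Theorem 3.* Let $\mathrm{cut}(\mathcal Z)$ count the marked pairs that $\mathcal Z$ separates. Apply (8) to the pairs $(\mathcal R,\mathcal L)$, $(\mathcal M,\mathcal P)$ and $(\mathcal M,\mathcal P')$. Up to a term independent of $\mathcal Z$, the quantity $\frac{nm}2\mathrm{Obj}(\mathcal Z)$ equals
$$\sigma(\mathcal Z)=400\sum_{S\in\mathcal Z}|S|\,I(\mathcal R;\mathcal L\mid S)+(4\log2)\,\mathrm{cut}(\mathcal Z)+\sum_{S\in\mathcal Z}|S|\big(H(\mathcal P\mid S)+H(\mathcal P'\mid S)\big).$$
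Here conditioning on $S$ means conditioning on $X\in S$. Splitting a cluster never increases the last sum.

Suppose a cluster $S$ is not a rectangle. Let $\pi$ be the product of its row and column marginals. Some position outside $S$ has $\pi$-mass at least $1/|S|^2$. Also $\pi(S)\le16/|S|$, since rows and columns have at most four points. Therefore
$$I(\mathcal R;\mathcal L\mid S)\ge\log\frac1{\pi(S)}\ge1-\pi(S)\ge\max\Big\{\frac1{|S|^2},\,1-\frac{16}{|S|}\Big\}\ge\frac1{256}.$$
Breaking $S$ into singletons saves at least $400|S|/256$ in the first term of $\sigma$. It adds at most $2|S|\log2$ to the second, so $\sigma$ decreases.

A rectangular cluster contains at most one marked pair. Keeping the corresponding square, if any, and making its other points singletons does not increase $\sigma$. Hence we can efficiently turn any clustering, without increasing its cost, into one consisting of singletons and some number $s$ of disjoint squares. Conversely, every family of disjoint squares gives such a clustering. There are $4N$ squares in total, so its value is
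$$\sigma=(4\log2)(4N-s)+4h(1/4)\,s=16N\log2-s\log\tfrac{27}{16}.$$

Minimizing $\sigma$ is thus equivalent to finding a maximum independent set in $\Gamma'$. Double subdivision increases the independence number by exactly $|E|$, and an independent set of size $s$ in $\Gamma'$ efficiently yields one of size at least $s-|E|$ in $\Gamma$ [18].

The all-singletons clustering shows that $\mathrm{OPT}\le\log13$. A $(1+\varepsilon)$-approximation therefore minimizes $\sigma$ within an additive $O(\varepsilon N)$, and gives an independent set in $\Gamma$ within $O(\varepsilon N)$ of the maximum. The maximum is at least $N/4$, so the theorem follows from [2]. ∎

## 5 Conclusion and Future Work

Unless P = NP, the polynomial-time approximation threshold of VI consensus clustering is strictly greater than 1 and at most $12/7$. We have not determined its exact value. It would be useful to beat the factor 2 with a small polynomial running time, which would require replacing the enumeration in $Q_0$. The $k$-median and streaming variants also remain open, since our fitting step reads every input.

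## A Missing Details from Section 3

**Setting the parameters.** Let $\xi=e^{-1/\varepsilon^2}$ and $\delta=\varepsilon\xi$. Choose a rational $\tau\in(0,1/6)$ with $h(3\tau)\le\varepsilon\delta$. Put
$$L=\frac1{\varepsilon\tau},\qquad\kappa=\frac{e^{-L}}2,\qquad\zeta=\frac{\tau^2\kappa}2,$$
and choose an integer $M\ge2$ with $M^{-1/4}+8/(\varepsilon\log M)\le\zeta$.

**Claim A.1.** *If $b_T\le2/\varepsilon$, then some multiset $A$ of $M$ points satisfies $\|K_A-K_T\|_1\le\zeta$.*

*Proof.* Sample $M$ points independently and uniformly from $T$. Fix an input $i$, and consider a cluster of $\mathcal C_i$ that contains a fraction $p$ of $T$. Its empirical frequency has expected error at most $\min\{2p,\sqrt{p/M}\}$. If $p\ge M^{-1/2}$, this is at most $pM^{-1/4}$. The remaining clusters have total fraction at most $2H(\mathcal C_i\mid X\in T)/\log M$. Summing over clusters and averaging over $i$ gives
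$$\mathbf E\|K_A-K_T\|_1\le M^{-1/4}+4b_T/\log M\le\zeta.\qquad∎$$

*Proof of Lemma 3.6.* Write $c=c_{\mathcal Z^*}$ and $d_S=a_S+b_S$, so that $\sum_SP(S)d_S=\mathrm{OPT}$. We choose $T=T_S$ according to $d_S$.

**Case 1: $d_S\ge1/\varepsilon$.** Take $T=\emptyset$. The cluster contributes $P(S)\le\varepsilon P(S)d_S$ to the first sum and nothing to the others.

**Case 2: $\delta\le d_S<1/\varepsilon$.** For a multiset $A$, define a distribution on points by $\nu_A(v)=\sum_{y\ni v}K_A(y)/|y|$. For $v\in S$, Jensen's inequality gives
$$\nu_S(v)=\frac1{|S|}\cdot\frac1m\sum_i\frac{|\mathcal C_i(v)\cap S|}{|\mathcal C_i(v)|}\ge\frac{e^{-c(v)}}{|S|}.$$
Apply Claim A.1 to $S$ to obtain $A$. Then $\|\nu_A-\nu_S\|_1\le\|K_A-K_S\|_1\le\tau\kappa$. Set
$$T=\{v\in S:\nu_A(v)\ge\kappa/|S|\}.$$
By Markov's inequality, at most $\tau|S|$ points of $S$ have $c(v)>L$. Every other point of $S\setminus T$ contributes at least $\kappa/|S|$ to $\|\nu_A-\nu_S\|_1$. Hence $|S\setminus T|\le2\tau|S|$.

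In particular $|T|\ge|S|/2$, and concavity of entropy gives $b_T\le2b_S\le2/\varepsilon$. Apply Claim A.1 to $T$ to obtain $A'$, and let $q\in Q_0$ be the prototype defined by $A$ and $A'$. Coordinatewise,
$$\sum_yK_A(y)K_y=\sum_v\nu_A(v)K_v\ge\frac\kappa2K_T.$$
Thus $q\ge(1-\tau)\max\{K_{A'},\frac{\tau\kappa}2K_T\}$. Using $\log x\le x-1$,
$$D(K_T\|q)\le\log\frac1{1-\tau}+\frac2{\tau\kappa}\|K_T-K_{A'}\|_1\le3\tau.$$
The contributions to the three sums are at most $2\tau P(S)$, $h(2\tau)P(S)$ and $3\tau P(S)$. Each is at most $h(3\tau)P(S)\le\varepsilon P(S)d_S$.

**Case 3: $d_S<\delta$.** Choose $u\in S$ with $c(u)\le d_S$, and let $U_i=\mathcal C_i(u)$. Call $i$ *aligned* if $c(u,i)\le\xi$. By Markov's inequality, at most $\varepsilon m$ indices are not aligned. For aligned $i$,
$$|S\setminus U_i|\le\xi|S|,\qquad|U_i\setminus S|\le\xi|U_i|.$$
Set $T=S\cap N(u)$, which contains $u$.

*The first sum.* Define
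$$f=\frac{|S\setminus T|}{|S|},\qquad e_i=\frac{|S\setminus U_i|}{|S|},\qquad f_i=\frac{|S\setminus(T\cup U_i)|}{|S|}\le\min\{e_i,f\}.$$
Let $\mathbf E'$ denote $1/m$ times the sum over aligned indices. For aligned $i$, we have $H(\mathcal C_i\mid X\in S)\ge h(e_i)\ge e_i/\varepsilon^2$. Hence $\mathbf E'e_i\le\varepsilon^2b_S$.

Every point of $S\setminus T$ lies outside $U_i$ for at least $(1-3\varepsilon)m\ge m/2$ aligned indices. Hence $\mathbf E'f_i\ge f/2$, and so $f\le2\varepsilon^2b_S\le\varepsilon d_S$.

*The second sum.* We may assume $f>0$. For aligned $i$, monotonicity of $h$ on $[0,1/2]$ and concavity give $h(e_i)\ge h(f_i)\ge(f_i/f)h(f)$. Averaging shows that $h(f)\le2b_S$.

Now consider $H(\mathbf 1_T(X)\mid\mathcal C_i,\,X\in S)$. It is at most $h(f)$ for every $i$. By conditioning only on whether $X\in U_i$ and using concavity, it is also at most $e_i+h(f-f_i)$. We use the first bound for unaligned indices and the second for aligned ones. By the definition of $N(u)$, the average of $f-f_i$ over all indices is at most $2\varepsilon f$. Therefore
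$$H(\mathbf 1_T(X)\mid Y,\,X\in S)\le\varepsilon h(f)+\varepsilon^2b_S+h(2\varepsilon f).$$
The bounds $h(x)\le x\log(e/x)\le1$ give $h(2\varepsilon f)\le2\varepsilon h(f)+f$. The right side is thus at most $6\varepsilon b_S+3\varepsilon^2b_S\le7\varepsilon d_S$.

*The third sum.* Since $K_{N(u)}\ge\frac{|T|}{|N(u)|}K_T$,
$$|T|\,D(K_T\|K_{N(u)})\le|T|\log\frac{|N(u)|}{|T|}\le|N(u)\setminus S|.$$
Each $v\in N(u)\setminus S$ lies in $U_i$ for at least $\varepsilon m$ aligned indices. For each such $i$, the cluster $\mathcal Z^*(v)$ occupies at most a $\xi$ fraction of $\mathcal C_i(v)=U_i$. Hence $c(v,i)\ge1/\varepsilon^2$.

A pair $(v,i)$ is counted in this way for at most one $S$, because $S$ occupies a strict majority of $\mathcal C_i(v)$. Since $\sum_{v,i}c(v,i)=nm\,\mathrm{OPT}$, the sets $N(u)\setminus S$ have total size at most $\varepsilon n\,\mathrm{OPT}$. So the clusters in this case together contribute at most $\varepsilon\,\mathrm{OPT}$ to the third sum.

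Adding the contributions of the three cases proves the lemma. ∎
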